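# Second-order conditions for nonisolated minima beyond transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a maximum of finitely many $C^2$ functions near a compact set $S$ of stationary points on which it is constant. Bonnans and Ioffe proved that quadratic growth is equivalent to their general sufficient condition under a transversality hypothesis. We weaken this hypothesis to linear regularity. Suppose in addition that the multiplier sets are lower semicontinuous on $S$ and the active gradients keep their rank, as under the linear independence qualification. We show that growth is then equivalent to the usual second-order *necessary* condition, taken uniformly on $S$, with the same best constant. Neither strict complementarity nor smoothness of $S$ is assumed. We also extend their intrinsic sufficient condition to every compact $S$. Finally, for their "nice" sets and under weakened transversality, we characterize the second-order data at one point that force quadratic growth of all max functions sharing these data, repetitions of pieces being allowed.

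**Keywords** Quadratic growth, weak sharp minima, linear regularity, critical cone, sufficiency of jets.

## 1 Introduction

When the solution set $S$ of an optimization problem is not discrete, stability and convergence arguments usually start from an estimate

$$f(y)\ge c+\beta\,\mathrm{dist}^2(S,y). \tag{1.1}$$

Bonnans and Ioffe [3] proved three theorems about it for a finite maximum of smooth functions. The first characterizes (1.1), under a transversality hypothesis, by a condition involving approximate multipliers and an unspecified projection onto $S$. The second is an intrinsic sufficient condition, which needs transversality and a special structure of $S$. The third is an intrinsic necessary condition. They asked whether, under the structural hypotheses of the second theorem, the necessary condition is already sufficient.

The necessary condition is known to be sufficient in several cases. See [12] for early work, [4] for convex programs and [10] for a single smooth function. The closest general result is that of Bonnans and Shapiro [5, §3.5]. It assumes uniform approximation of critical cones, which can fail under the linear independence qualification when a positive multiplier tends to zero along $S$. Other sufficient conditions are due to Studniarski and Ward [13] and, in point-based form for general set constraints, to Ma, Ouyang, Ye and Zhang [8].

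Theorem 1 below replaces transversality in the characterization of [3] by linear regularity. Under a stability assumption on multipliers and ranks, it also removes the projection and the approximate multipliers: the necessary condition itself is sufficient and gives the best constant. Examples show that none of these assumptions can be omitted. One of them answers the question of [3], as posed there, in the negative.

Theorem 2 removes both structural hypotheses from the second theorem of [3] and weakens its second-order hypothesis. Theorem 3 keeps the class of sets of [3], weakens transversality, and finds the weakest sufficient condition that uses derivatives at a single point and is insensitive to repetition of pieces.

Linear regularity is a standard notion [1]. The device of sliding a base point along $S$ comes from [3, Lemma 2]. Restricting multipliers by a direction of approach is in the spirit of [6]. The question behind Theorem 3 is modelled on sufficiency of jets in singularity theory; see [2] for the relative case, and also [9]. We work with max functions and turn to constrained problems in the last section.

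## 2 Main results. Statements and discussion

### 2.1 Notation and terminology

Let $f=\max_{1\le i\le m}f_i$, where the $f_i:\mathbb R^q\to\mathbb R$ are $C^2$. Gradients are identified with vectors, and $ab$ is the scalar product. Put

$$I(x)=\{i:f_i(x)=f(x)\},\qquad \mathcal L(\lambda,x)=\sum\lambda_if_i(x),$$

$$\Omega_\delta(x)=\Big\{\lambda\ge0:\ \sum\lambda_i=1,\ \lambda_i=0\text{ for }i\notin I(x),\ \|\mathcal L_x(\lambda,x)\|\le\delta\Big\},\qquad \Omega(x)=\Omega_0(x),$$

$$C(x)=\{h:\nabla f_i(x)h\le0,\ i\in I(x)\},\qquad \varphi_x(h)=\max_{\lambda\in\Omega(x)}\mathcal L_{xx}(\lambda,x)(h,h).$$

A point $x$ is stationary if $\Omega(x)\neq\emptyset$. **Throughout, $S$ is a nonempty compact set of stationary points on which $f=0$.**

We write $d(y)=\mathrm{dist}(S,y)$ and $Z_i=\{y:f_i(y)=0\}$. The contingent cone $T_S(x)$ consists of the $h$ with $\liminf_{t\to+0}d(x+th)/t=0$. The inner tangent cone $T^{\rm in}_S(x)$ is defined with the limit in place of the lower limit. A vector $h$ is a proximal normal at $u\in S$ if $d(u+th)=t\|h\|$ for some $t>0$.

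When $x\in S$ is fixed, we put $a_i=\nabla f_i(x)$, $Q_i=\nabla^2f_i(x)$ and $Q_\lambda=\sum\lambda_iQ_i$. For $J\subset I(x)$ and $v\in\mathbb R^q$ let

$$\begin{aligned}
\Omega_J(x)&=\{\lambda\in\Omega(x):\lambda_i=0\text{ for }i\notin J\},\\
\Omega_J(x;v)&=\{\lambda\in\Omega_J(x):-Q_\lambda v\in\mathrm{cone}\{a_i:i\in J\}\},\\
C_J(x;v)&=\{h:\ a_ih\le0\ \ \forall i\in J,\quad Q_\lambda(v,h)\le0\ \ \forall\lambda\in\Omega_J(x)\},
\end{aligned}$$

where "cone" denotes the set of nonnegative linear combinations.

**Definition 1** A sequence $u_n\in S\setminus\{x\}$ is *of type $(v,J)$ at $x$* if $u_n\to x$, $(u_n-x)/\|u_n-x\|\to v$ and $I(u_n)=J$ for all $n$.

**Definition 2** [3] The set $S$ is *nice at $x$* if, in some $C^2$ coordinates centred at $x$, it coincides near $x$ with a finite union of closed convex sets which contain $x$ and whose contingent cones at $x$ pairwise meet only at $0$. These sets are the *components*. Their relative boundaries are taken in these coordinates.

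**Definition 3** A finite maximum $g=\max_jg_j$ of $C^2$ functions is a *companion of $f$ at $x\in S$* if there is a map $j\mapsto i(j)$ onto $\{1,\dots,m\}$ such that:

- $g_j$ and $f_{i(j)}$ have the same gradient and Hessian at $x$, and coincide on $S$ near $x$;
- all points of $S$ near $x$ are stationary for $g$.

### 2.2 The basic properties

The first four properties come from [3].

**(QGC)** There are $\beta>0$ and a neighborhood $U$ of $S$ on which $f\ge\beta d^2$.

**(GSO)** For every $\delta>0$ there are $\alpha,\kappa>0$, a neighborhood $U$ of $S$ and a map $\pi:U\to S$ such that, for $y\in U$ and $h=y-\pi(y)$, we have $\|h\|\le\kappa d(y)$ and

$$\max_{\lambda\in\Omega_\delta(\pi(y))}\big[\mathcal L_x(\lambda,\pi(y))h+\tfrac12\mathcal L_{xx}(\lambda,\pi(y))(h,h)\big]\ge\alpha\|h\|^2. \tag{2.1}$$

These two properties hold *at $x$* if $U$ is only required to be a neighborhood of $x$.

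**(NC)** There is $\beta>0$ such that $\varphi_x(h)\ge2\beta\,\mathrm{dist}^2(T_S(x),h)$ for all $x\in S$ and $h\in C(x)\setminus T_S(x)$.

**(TC)** For $x\in S$ and $i\in I(x)$, either $f_i$ vanishes on $S$ near $x$, or $T_S(x)\cap T_{Z_i}(x)=\{0\}$.

We shall replace (TC) by linear regularity:

**(LR)** There are $\kappa,\rho>0$ such that for all $u\in S$ and $0<r<\rho$, some $w\in S$ with $\|w-u\|\le\kappa r$ belongs to every $Z_i$ with $\mathrm{dist}(Z_i,u)\le r$.

The stability assumption has two parts, required at every $x\in S$:

**(R1)** If $u_n\to x$ in $S$, every $\lambda\in\Omega(x)$ is a limit of multipliers $\lambda_n\in\Omega(u_n)$.

**(R2)** For $u\in S$ near $x$, the families $\{\nabla f_i(u)\}_{i\in I(u)}$ and $\{\nabla f_i(x)\}_{i\in I(u)}$ have the same rank.

Finally, let $S$ be nice at $x$. For a component $\Gamma$ put $E_\Gamma=\mathrm{span}\,T_\Gamma(x)$. Call $i\in I(x)$ *flat* on $\Gamma$ if $f_i$ vanishes on $\Gamma$ near $x$, and *bounding* if $a_i\notin E_\Gamma^\perp$.

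**(WT)** For each component $\Gamma$ and each $i\in I(x)$ that is neither flat nor bounding, $f_i<0$ on $\Gamma\setminus\{x\}$ near $x$.

Condition (TC) on the components forces this inequality for all indices that are not flat, so it implies (WT).

### 2.3 The theorems

**Theorem 1** *Assume (LR).*

(a) *(QGC) and (GSO) are equivalent.*

(b) *If (R1) and (R2) also hold, both are equivalent to (NC). More precisely, (QGC) with constant $\beta$ implies (NC) with constant $\beta$, and the latter implies (QGC) with every smaller positive constant.*

**Theorem 2** *Assume that for every $x\in S$:*

(A) *$\varphi_x(h)>0$ for all $h\in C(x)\setminus T^{\rm in}_S(x)$;*

(B) *if $u_n$ is of type $(v,J)$ at $x$, and unit proximal normals $h_n$ at $u_n$ converge to some $h\in C_J(x;v)$, then $\limsup_n\varphi_{u_n}(h)>0$.*

*Then (GSO) and (QGC) hold.*

**Theorem 3** *Let $S$ be nice at $x$ and let (WT) hold. The following are equivalent.*

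(a) *Every companion of $f$ at $x$ satisfies (GSO) at $x$.*

(b) *Every companion satisfies (QGC) at $x$.*

(c) *Every companion has a local minimum at $x$.*

(d) *Condition (P1) holds, and (P2), (P3) hold for each component $\Gamma$:*

- (P1) *$\varphi_x(h)>0$ for all $h\in C(x)\setminus T_S(x)$.*
- (P2) *Some bounding index is active at each relative boundary point $u\ne x$ of $\Gamma$ near $x$.*
- (P3) *If $\Gamma$ contains a sequence of type $(v,J)$ at $x$, then $Q_\lambda(h,h)>0$ for all $h\in C_J(x;v)\setminus E_\Gamma$ and $\lambda\in\Omega_J(x;v)$ such that*
$$-Q_\lambda h\in N_J:=E_\Gamma^\perp+\mathrm{cone}\{a_i:i\in J\}.$$

### 2.4 Comments and examples

**2.4.1** Condition (TC) implies (LR), so Theorem 1 contains the equivalence of [3, Theorem 1]. Indeed, suppose (LR) fails. Then there are $u_n\to x$ in $S$, $r_n\to0$ and a set $J$ such that $\mathrm{dist}(Z_i,u_n)\le r_n$ for $i\in J$, while no $w\in S$ within $nr_n$ of $u_n$ has $I(w)\supset J$. Since $J\subset I(x)$, we get $r_n=o(\|u_n-x\|)$. Along a subsequence some $i\in J$ is inactive at $u_n$. Any limit direction of $u_n-x$ lies in $T_S(x)\cap T_{Z_i}(x)$, contrary to (TC).

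By Hoffman's error bound for linear systems [7], (LR) also holds if $S$ is a finite union of polytopes and each $f_i$ is affine or vanishes on $S$.

**2.4.2** Conditions (R1) and (R2) hold if the active gradients are affinely independent at each point of $S$. The multiplier is then unique, hence continuous. So $I(u)$ contains the support of the multiplier at $x$, and both ranks in (R2) equal $|I(u)|-1$.

For instance, Theorem 1(b) applies to

$$f=\max\{\xi\eta,-\xi,-\eta,-\zeta,\xi-1,\eta-1,\zeta-1\},\qquad S=\{\xi\eta=0\}\cap[0,1]^3.$$

Here $S$ is not nice and (TC) fails. Uniform approximation of critical cones, that is,

$$\mathrm{dist}(C(u),h)\le\kappa\max_{i\in I(u)}(\nabla f_i(u)h)^+\quad\text{for all }u\in S\text{ and all }h, \tag{2.2}$$

also fails: take $u=(\xi,0,1/2)$ with $\xi\to+0$, and $h=(0,1,0)$.

**2.4.3** No hypothesis of Theorem 1 can be omitted. In examples (i), (iii) and (iv), add the pieces $\pm\xi-1/2$ and restrict $S$ to $|\xi|\le1/2$.

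(i) *Without (R1).* Let $f=\max\{\eta(\xi^2-\eta),\ \eta(\eta-\xi^2+\xi^4),\ -\eta\}$ and $S=\{\eta=0\}$. Then $S$ is nice, and (TC) and (R2) hold. We have $C(u)=T_S(u)$ for $u\ne0$ and $\varphi_0(h)=2h_\eta^2$, so (NC) holds. But $f(\xi,\xi^2)=\xi^6$, so (QGC) fails. This answers the question in [3, §2.4.3] negatively.

(ii) *Without (R2).* Let $\gamma(\xi)=\xi^6\sin(\pi/\xi)$, $\gamma(0)=0$, and
$$f=\max\{\eta^2+\xi^2\eta,\ \gamma(\xi)-\eta,\ -\gamma(\xi)-\eta\},\qquad S=\gamma^{-1}(0)\times\{0\}.$$
All indices are active on $S$ and the multipliers are unique, so (LR) and (R1) hold. Since $C(u)=\{0\}$ for $u\neq0$ and $\varphi_0(h)=2h_\eta^2$, (NC) holds. Midway between $(1/k,0)$ and $(1/(k+1),0)$ we have $f\le k^{-6}$, while $d^2$ is of order $k^{-4}$.

(iii) *Without (LR), part (b).* Let $f=\max\{(\eta-\xi^2+\zeta)^2+\xi^4\zeta,\ -\eta,\ -\zeta\}$ and $S=\{(\xi,\xi^2,0)\}$. The active gradients are affinely independent. At the origin, critical vectors have $h_\eta,h_\zeta\ge0$ and $\varphi_0(h)=2(h_\eta+h_\zeta)^2$. Elsewhere they have $h_\zeta=0$ and $\varphi_u(h)=2(h_\eta-2\xi h_\xi)^2/(1+\xi^4)$. Thus (NC) holds. But at $(\xi,0,\xi^2)$ we have $f=\xi^6$ and $d\ge\xi^2$.

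(iv) *Without (LR), part (a).* Let $f=\max\{\eta(\xi^2-\eta),\ -\eta,\ 2\eta-\xi^2\}$ and $S=\{\eta=0\}$. Separating the cases $\eta\le2\xi^2/3$ and $\eta\ge2\xi^2/3$ gives $f\ge\eta^2/2$ near $S$, and (QGC) follows. For $y=(\xi,2\xi^2)$ with $\xi\ne0$ small, only the first two pieces can be active at $\pi(y)$. Both are negative at $y$, so (GSO) fails.

**2.4.4** Theorem 2 contains [3, Theorem 2]. That result assumes that $S$ is nice, that (TC) holds on its components, and that

$$\liminf_{u\to x,\ u\in S}\varphi_u(e)>0\quad\text{for all }x\in S,\ e\in C(x)\setminus T_S(x), \tag{2.3}$$

where $u=x$ is allowed. For nice sets $T^{\rm in}_S=T_S$, so (A) holds.

Take $u_n,v,J,h$ as in (B), with all $u_n$ in one component $\Gamma$. Since $\Gamma$ is diffeomorphic to a convex set, $h$ is polar to $T_\Gamma(x)$ and $hv=0$. We have $a_iv=0$ on $J$, and (TC) gives $a_i=0$ or $a_iv<0$ on $I(x)\setminus J$. Hence $e=h+Mv\in C(x)\setminus T_S(x)$ for large $M$. By (2.3), some cluster point $\lambda\in\Omega_J(x)$ of multipliers at $u_n$ has $Q_\lambda(e,e)>0$. Now $Q_\lambda(v,h)\le0$, and $Q_\lambda(v,v)=0$ because $\mathcal L(\lambda,u_n)=0$. So $Q_\lambda(h,h)>0$, which gives (B).

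The hypothesis of [3, Proposition 2] is that, for some $\alpha,\varepsilon>0$ and all $u\in S$, $\varphi_u(h)\ge\alpha$ for the unit proximal normals $h$ with $\nabla f_i(u)h\le\varepsilon$ on $I(u)$. This implies (B) directly. It implies (QGC) by that proposition, and hence (A) by (3.1) below. It follows in turn from (NC) and (2.2), so Theorem 2 covers that case as well.

**2.4.5** Consider any sufficient condition for local minimality that depends only on $S$, the restrictions $f_i|_S$ and the first two derivatives at $x$, and that ignores repetitions in these data. If it holds for $f$, it holds for all companions. In the setting of Theorem 3 it therefore implies (d). In this sense (d) is the weakest pointwise condition. It need not be necessary for growth of an individual $f$.

The function $\max\{\eta^2-\xi\eta,\ \xi\eta-2\eta^2,\ -\xi,\ 2\eta-\xi,\ \xi-1\}$ is used in [3] to show that (2.3) is not necessary. Its solution set consists of two segments issuing from the origin, where (2.3) fails. At the origin (P1) holds, and $C_J(0;v)=E_\Gamma$ for both segments, with $J=\{1,2\}$ and $J=\{2,4\}$. So (A), (B) and (d) all hold there.

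## 3 Proofs of the theorems

We pass to subsequences without changing notation.

### 3.1 Preliminaries

Since $f\ge\mathcal L(\lambda,\cdot)$, Taylor's formula gives (GSO) $\Rightarrow$ (QGC), both globally and at a point.

Let $x\in S$ and $h\in C(x)$. By linear programming duality there is $k$ with $\max_{i\in I(x)}[a_ik+\frac12Q_i(h,h)]=\frac12\varphi_x(h)$. Then $f(x+th+t^2k)\le\frac12t^2\varphi_x(h)+o(t^2)$. So if $f\ge\beta d^2$ near $x$,

$$\varphi_x(h)\ge2\beta\limsup_{t\to+0}t^{-2}d^2(x+th)\ge2\beta\,\mathrm{dist}^2(T_S(x),h). \tag{3.1}$$

These two facts are essentially in [3].

**Lemma 1** *If (GSO) fails, there are $\delta>0$ and points $y_n\notin S$ converging to some $x\in S$ with the following property, where $d_n=d(y_n)$. Along any subsequence, if $w_n\in S$ and $\|y_n-w_n\|=O(d_n)$, then*

$$\max_{\lambda\in\Omega_\delta(w_n)}\mathcal L(\lambda,y_n)\le o(d_n^2), \tag{3.2}$$

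*and consequently*

$$\max_{\lambda\in\Omega(w_n)}\mathcal L(\lambda,y_n)\le o(d_n^2),\qquad \max_{i\in I(w_n)}f_i(y_n)\le O(d_n^2). \tag{3.3}$$

*If (GSO) fails at a given point, $x$ can be taken to be that point.*

**Proof** Fix $\delta$ for which (GSO) fails. For each $n$ there is $y_n\notin S$ within $1/n$ of $S$ (or of the given point) such that no choice of $\pi(y_n)\in S$ within $nd_n$ of $y_n$ satisfies (2.1) with $\alpha=1/n$. Otherwise these choices would define a suitable $\pi$. Compactness and Taylor's formula give (3.2).

Let $\lambda_n\in\Omega(w_n)$ and $i\in I(w_n)$, and let $\mathbf e_i$ be the $i$th basis vector. For a small fixed $\theta>0$ we have $(1-\theta)\lambda_n+\theta\mathbf e_i\in\Omega_\delta(w_n)$. Since $\mathcal L(\lambda_n,y_n)=O(d_n^2)$, (3.3) follows. □

Call a sequence $y_n\to x$, $y_n\notin S$, *bad* if (3.3) holds for all such subsequences and $w_n$. This notion is invariant under $C^2$ changes of coordinates.

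**Lemma 2** *Let $y_n\to x$ be bad and let (A) hold at $x$. Then $d_n=o(s_n)$, where $s_n=\|y_n-x\|$. Suppose further that*

$$(y_n-x)/s_n\to v,\qquad w_n\in S,\qquad I(w_n)=J,\qquad h_n:=(y_n-w_n)/d_n\to h.$$

*Then $w_n$ is eventually of type $(v,J)$, and $h\in C_J(x;v)$. Every cluster point $\lambda$ of multipliers $\lambda_n\in\Omega(w_n)$ lies in $\Omega_J(x;v)$ and satisfies $Q_\lambda(h,h)\le0$.*

**Proof** If $s_n=O(d_n)$ along a subsequence, use (3.3) with $w_n=x$. A cluster point $e$ of $(y_n-x)/d_n$ then lies in $C(x)$ and has $\varphi_x(e)\le0$. But $d(x+d_ne)/d_n\to1$ along a subsequence, contrary to (A).

So $d_n=o(s_n)$, the sequence $w_n$ is of type $(v,J)$, and

$$\nabla f_i(w_n)=a_i+s_nQ_iv+o(s_n).$$

By (3.3), $\nabla f_i(w_n)h_n\le O(d_n)$ for $i\in J$. Thus $a_ih_n+s_nQ_i(v,h)\le o(s_n)$. In the limit $a_ih\le0$. Averaging with any $\lambda'\in\Omega_J(x)$ gives $Q_{\lambda'}(v,h)\le0$.

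Next, $0=\sum_J\lambda_{n,i}a_i+s_nQ_\lambda v+o(s_n)$ along a subsequence. Finitely generated cones are closed, so $\lambda\in\Omega_J(x;v)$. The first part of (3.3) gives $Q_\lambda(h,h)\le0$. □

### 3.2 Proof of Theorem 1

**3.2.1. Analysis of (LR).** Let $u_n\in S$ and $r_n\to+0$. Along a subsequence, each ratio $\mathrm{dist}(Z_i,u_n)/r_n$ has a limit in $[0,\infty]$. Let $J$ be the set of indices with finite limit. Applying (LR) with a fixed multiple of $r_n$, we obtain $w_n\in S$ with

$$\|w_n-u_n\|=O(r_n),\qquad I(w_n)=J,\qquad \mathrm{dist}(Z_i,w_n)/r_n\to\infty\quad(i\notin J). \tag{3.4}$$

**3.2.2. Part (a).** Suppose (QGC) holds and (GSO) fails. Take $\delta$ and $y_n$ from Lemma 1. Apply (3.4) with $r_n=d_n$ to points $u_n\in S$ nearest to $y_n$. By (3.3), there is $A>0$ with $f_i(y_n)\le Ad_n^2$ on $J$. Put $R_n=Ad_n^2/\delta$. The minimax theorem gives

$$\min_{\|k\|\le R_n}\max_{i\in J}[f_i(y_n)+\nabla f_i(w_n)k]=\max_\lambda\big[\mathcal L(\lambda,y_n)-R_n\|\mathcal L_x(\lambda,w_n)\|\big],$$

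where $\lambda$ runs over the unit simplex on $J$. The last bracket is nonpositive for $\lambda\notin\Omega_\delta(w_n)$. For the other $\lambda$ it is at most $o(d_n^2)$, by (3.2).

A minimizer $k_n$ therefore satisfies $f_i(y_n+k_n)\le o(d_n^2)$ on $J$. The remaining pieces are negative at $y_n+k_n$ by (3.4). Since $d(y_n+k_n)/d_n\to1$, this contradicts (QGC).

**3.2.3. Three lemmas.** By (3.1), only the sufficiency of (NC) remains. Assume (LR), (R1), (R2) and (NC). Fix $x\in S$, discard the indices outside $I(x)$, and write $\varphi=\varphi_x$.

Call $J$ *attained* if $J=I(u_n)$ for a sequence $u_n\to x$ in $S$, possibly constant. Put

$$L_J=\{z:a_iz=0,\ i\in J\},\qquad K_J=\{z\in L_J:\varphi(z)\le0\}.$$

We use three facts.

(F1) If $J$ is attained and $i\notin J$, then $a_i\ne0$. Otherwise $\mathbf e_i\in\Omega(x)$, contrary to (R1). Hence $|f_i|$ is comparable to $\mathrm{dist}(Z_i,\cdot)$ near $x$.

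(F2) If $u_n\to x$ in $S$ and $I(u_n)=J$, every $k\in L_J$ is a limit of vectors $k_n$ with $\nabla f_i(u_n)k_n=0$ on $J$. This follows from (R2).

(F3) If $w_n\to x$ in $S$, $t_n\to+0$ and $(y_n-w_n)/t_n\to z$, then
$$\liminf f(y_n)/t_n^2\ge\varphi(z)/2.$$
To see this, approximate any $\lambda\in\Omega(x)$ by $\lambda_n\in\Omega(w_n)$ and expand $\mathcal L(\lambda_n,y_n)$ at $w_n$. In particular, $\varphi(z)\le0$ if all $y_n\in S$.

**Lemma 3** *If $J$ is attained, there is $v\in K_J$ with $a_iv<0$ for all $i\notin J$.*

**Proof** Let $I(u_n)=J$ and $u_n\to x$. Pass to a subsequence and group the remaining indices by the order of magnitude of $|f_i(u_n)|$. We get a chain $J=J_0\subset J_1\subset\dots\subset J_p=I(x)$ and positive null sequences $r_n^l$, with $r_n^l=o(r_n^{l+1})$, such that $|f_i(u_n)|$ is comparable to $r_n^l$ on $J_l\setminus J_{l-1}$.

We construct $v_l\in K_J$ with $a_iv_l<0$ on $J_l\setminus J$, starting from $v_0=0$. Suppose $k=v_{l-1}$ is known, and write $r_n=r_n^l$. By (F1) and (3.4), there are $w_n\in S$ with $I(w_n)=J_l$ and $(u_n-w_n)/r_n\to z$. For $i\in J_l$ we have $a_iz=\lim f_i(u_n)/r_n$. This is zero on $J_{l-1}$ and negative on $J_l\setminus J_{l-1}$.

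Fix $\lambda\in\Omega(x)$, and let $\lambda_n\in\Omega(u_n)$ and $\lambda_n'\in\Omega(w_n)$ tend to $\lambda$. Since $J\subset J_l$, we have $\mathcal L(\lambda_n,w_n)=0$. Expansion at $u_n$ gives $Q_\lambda(z,z)=0$. Expansion at $w_n$ then gives

$$\sum_i\lambda_{n,i}'f_i(u_n)=o(r_n^2).$$

All terms are nonpositive, so $\lambda'_{n,i}=o(r_n)$ on $J_l\setminus J_{l-1}$.

Take $k_n\to k$ as in (F2). Since $a_ik<0$ on $J_{l-1}\setminus J$,

$$r_nQ_\lambda(z,k)+o(r_n)=\mathcal L_x(\lambda_n',u_n)k_n=\sum_{i\in J_l\setminus J}\lambda_{n,i}'\nabla f_i(u_n)k_n\le o(r_n).$$

Thus $Q_\lambda(z,k)\le0$. As $\lambda$ was arbitrary, $\varphi(k+Mz)\le\varphi(k)\le0$ for all $M\ge0$. For large $M$ we can take $v_l=k+Mz$. □

**Lemma 4** *If $J$ is attained, $K_J$ is a linear subspace.*

**Proof** Let $v$ be any vector with the properties in Lemma 3. By (NC), $v\in T_S(x)$. So $(u_n-x)/t_n\to v$ for some $u_n\in S$ and $t_n\to+0$, and $I(u_n)\subset J$ for large $n$. For $k\in L_J$ and $\Omega(u_n)\ni\lambda_n\to\lambda$,

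$$0=\mathcal L_x(\lambda_n,u_n)k=t_nQ_\lambda(v,k)+o(t_n).$$

By (R1), $v$ therefore belongs to the subspace

$$V=\{z\in L_J:\ Q_\lambda(z,k)=0\ \ \forall k\in L_J,\ \forall\lambda\in\Omega(x)\}\subset K_J.$$

If $z\in K_J$, then $\varphi(v+\varepsilon z)=\varepsilon^2\varphi(z)\le0$. For small $\varepsilon>0$, the vector $v+\varepsilon z$ also has the properties in Lemma 3, and so lies in $V$. Hence $z\in V$, and $K_J=V$. □

**Lemma 5** *Let $w_n\to x$ in $S$, $t_n\to+0$ and $\varphi(z)\le0$. Let $u_n\in S$ be nearest to $w_n+t_nz$, with $I(u_n)=G$. If $a_iz=0$ and $f_i(w_n)=o(t_n)$ for all $i\in G$, then $d(w_n+t_nz)=o(t_n)$.*

**Proof** The vectors $p_n=(w_n+t_nz-u_n)/t_n$ are bounded. Let $p_n\to p$ along a subsequence, so that $(u_n-w_n)/t_n\to z-p$. For $i\in G$ we have $f_i(u_n)-f_i(w_n)=o(t_n)$, whence $z-p\in L_G$. By (F3), $z-p\in K_G$. Also $z\in K_G$, so $p\in K_G$ by Lemma 4.

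By (F2) there are $p_n'\in C(u_n)$ tending to $p$. Cluster points of multipliers at $u_n$ lie in $\Omega(x)$, so $\limsup\varphi_{u_n}(p_n')\le\varphi(p)\le0$. Then (NC) gives $\mathrm{dist}(T_S(u_n),p_n')\to0$. But $p_n$ is a proximal normal at $u_n$, so $\mathrm{dist}(T_S(u_n),p_n)=\|p_n\|$. Hence $p=0$. □

**3.2.4. Part (b).** Let $\beta$ be the constant in (NC). Suppose (QGC) fails with a constant $\beta'<\beta$. Then there are $x\in S$ and $y_n\to x$ with $d_n=d(y_n)>0$ and $f(y_n)\le\beta'd_n^2$.

*We first move the base point so that $y_n$ is seen in a critical direction.* Apply (3.4) with $r_n=d_n$ to points of $S$ nearest to $y_n$, and let $(y_n-w_n)/d_n\to h$. Then $a_ih\le0$ on $J$. Take $v$ from Lemma 3, and choose $M$ so large that $e=h+Mv$ satisfies

$$a_ie+\|a_i\|<0\qquad(i\notin J). \tag{3.5}$$

In particular $e\in C(x)$.

By (3.4), the points $w_n'\in S$ nearest to $w_n-Md_nv$ have $I(w_n')\subset J$ for large $n$. Lemma 5 gives $w_n'=w_n-Md_nv+o(d_n)$ along a subsequence. Therefore

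$$(y_n-w_n')/d_n\to e,\qquad f_i(w_n')=o(d_n)\quad(i\in J). \tag{3.6}$$

By (F3), $\varphi(e)\le2\beta'$. So (NC) provides $e'\in T_S(x)$ with $\|e-e'\|<1$. We have $e'\in C(x)$ and, by (F3), $\varphi(e')\le0$. By (3.5), the set $J'=\{i:a_ie'=0\}$ is contained in $J$.

*We now follow the ray from $w_n'$ in the direction $e'$.* Choose $0<\varepsilon<1-\|e-e'\|$ such that $a_iz<0$ whenever $i\notin J'$ and $\|z-e'\|\le\varepsilon$. Put

$$\theta_n(t)=d(w_n'+te')/t.$$

By (3.6), $\theta_n(d_n)>\varepsilon$ for large $n$. Since $e'\in T_S(x)$, there are arbitrarily small $\tau>0$ with $d(x+\tau e')<\varepsilon\tau$. For each of them, $\theta_n(\tau)<\varepsilon$ for large $n$. By continuity we find, along a subsequence, $t_n\ge d_n$ with $t_n\to0$ and $\theta_n(t_n)=\varepsilon$.

A point $u_n\in S$ nearest to $w_n'+t_ne'$ has the form $w_n'+t_nz_n$ with $\|z_n-e'\|=\varepsilon$. For $i\notin J'$ and large $n$,

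$$f_i(u_n)\le t_na_iz_n+o(t_n)<0.$$

So we may assume $I(u_n)=G\subset J'$. By (3.6) and $t_n\ge d_n$, Lemma 5 applies to $w_n'$, $t_n$ and $e'$. It gives $\theta_n(t_n)\to0$, a contradiction. □

### 3.3 Proof of Theorem 2

If (GSO) fails, take a bad sequence $y_n\to x$ and points $u_n\in S$ nearest to $y_n$. Along a subsequence, Lemma 2 applies with $w_n=u_n$. The vectors $h_n$ are unit proximal normals, their limit $h$ lies in $C_J(x;v)$, and $\limsup\varphi_{u_n}(h)\le0$. This contradicts (B). □

### 3.4 Proof of Theorem 3

We have (a) $\Rightarrow$ (b) $\Rightarrow$ (c). For $\lambda\in\Omega(x)$, $Q_\lambda$ transforms as a bilinear form under changes of coordinates, so (d) is invariant. We work in the coordinates of Definition 2, with $x=0$.

**3.4.1. Analysis of a component.** Fix a component $\Gamma$ and a point $z_0$ in its relative interior. Write $E=E_\Gamma$, and let $F$ be the set of flat indices.

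If $i\in F$ and $w\in\Gamma$ is near $0$, then $\nabla f_i(w)\in E^\perp$ and $\nabla^2f_i(w)$ vanishes on $E\times E$. If $i$ is bounding, then $a_i$ is nonpositive on $\Gamma$ and not identically zero there, so $a_iz_0<0$.

Let $\Gamma$ contain a sequence of type $(v,J)$. Then $v\in E$ and $F\subset J$, and the indices in $J\setminus F$ are bounding by (WT). Suppose that

$$\lambda\in\Omega_J(x),\qquad \mu\ge0,\qquad Q_\lambda v+\sum_{i\in J}\mu_ia_i=0. \tag{3.7}$$

Multiplying first $\sum\lambda_ia_i=0$ and then the equation in (3.7) by $z_0$ shows that $\lambda$ and $\mu$ are supported in $F$. In particular,

$$\Omega_J(x;v)=\Omega_F(x;v). \tag{3.8}$$

**Lemma 6** *Assume (P2). If $w_n\in\Gamma$ is of type $(v,J)$, $\xi_n$ is normal to $\Gamma$ at $w_n$ and $\xi_n\to\xi$, then $\xi\in N_J$.*

**Proof** Fix a large $n$, and let $t\in E\setminus\Gamma$ be close to $w_n$. The segment $[t,z_0]$ meets the relative boundary of $\Gamma$ at a point $t'$, and $t'\to w_n$ as $t\to w_n$. So $t'\ne0$, and some bounding $f_i$ vanishes at $t'$. This function strictly decreases from $t$ to $t'$, so $f_i(t)>0$.

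Thus near $w_n$ the set $\Gamma$ is defined in $E$ by the inequalities $f_i\le0$ with $i$ bounding. They satisfy the Mangasarian–Fromovitz condition, with direction $z_0$. Hence $\xi_n-\sum\nu_{n,i}\nabla f_i(w_n)\in E^\perp$ for some $\nu_{n,i}\ge0$, the sum being over $J\setminus F$. Multiplication by $z_0$ shows that the $\nu_{n,i}$ are bounded, and we pass to the limit. □

**3.4.2. (d) $\Rightarrow$ (a).** Conditions (WT) and (d) pass to companions: add up the multipliers of the pieces having the same $i(j)$. So it suffices to show that $f$ has no bad sequence $y_n\to0$.

Suppose it has one. Condition (P1) is (A) at $x$, so Lemma 2 applies. We may assume that $y_n/\|y_n\|\to v$, that nearest points $u_n\in S$ lie in one component $\Gamma$ and have a fixed active set $J^0$, and that $(y_n-u_n)/d_n\to h$. By Lemmas 2 and 6, $a_ih\le0$ on $J^0$ and $h\in N_{J^0}$. If $h$ were in $E$, this would give $1=hh\le0$. So $h\notin E$.

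Along a subsequence, the convex sets $D_n=(\Gamma-u_n)/d_n$ converge in the Painlevé–Kuratowski sense to a closed convex set $D\subset E$ containing $0$. The projections onto $D_n$ then converge pointwise to the projection onto $D$ [11, Chapter 4].

Given $z\in D$, take $z_n\in D_n$ tending to $z$, and apply Lemma 2 to a subsequence of $w_n=u_n+d_nz_n$. With (3.8), this gives $\lambda\in\Omega_F(x;v)$ such that

$$Q_\lambda(h-z,h-z)=Q_\lambda(h,h)-2Q_\lambda(h,z)\le0. \tag{3.9}$$

This expression is affine in each of $\lambda$ and $z$, and $\Omega_F(x;v)$ is compact and convex. By the minimax theorem, a single $\lambda\in\Omega_F(x;v)$ satisfies (3.9) for all $z\in D$.

Put $\xi=-Q_\lambda h$, so that $\xi z$ is bounded above on $D$. For $k=1,2,\dots$ let $z^k$ be the projection of $k\xi$ onto $D$. Since $0\in D$, we have $\|z^k\|^2\le2k\,\xi z^k$, and hence $z^k/k\to0$.

For fixed $k$, let $z_n$ be the projection of $k\xi$ onto $D_n$. Then $\xi-z_n/k$ is normal to $\Gamma$ at $w_n=u_n+d_nz_n$. By Lemmas 2 and 6, a subsequence of $w_n$ is of some type $(v,J^k)$, with

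$$h-z^k\in C_{J^k}(x;v),\qquad \xi-z^k/k\in N_{J^k}.$$

Some $J$ equals $J^k$ for infinitely many $k$. As $N_J$ is closed, $\xi\in N_J$. For one such $k$ put $h'=h-z^k$. Then $h'\in C_J(x;v)\setminus E$, and $-Q_\lambda h'\in N_J$ because $Q_\lambda z^k\in E^\perp$. But $Q_\lambda(h',h')\le0$ by (3.9), contrary to (P3).

**3.4.3. (c) $\Rightarrow$ (b).** We use the following gluing rule. Let $C^2$ functions $r_n$ be supported in disjoint balls $B(x_n,\varrho_n)$, where $x_n\to0$ and $0<\varrho_n\le\|x_n\|/2$, and suppose $\sup\|\nabla^2r_n\|\to0$. Then $\sum r_n$ is $C^2$ and vanishes at $0$ together with its first two derivatives. Indeed, on these balls $\nabla r_n(y)=o(\|y\|)$ and $r_n(y)=o(\|y\|^2)$. Fix a smooth $\chi$, compactly supported in the open unit ball and equal to $1$ on $B(0,1/2)$.

Suppose a companion $g$ violates (QGC) at $0$. Then $g(y_n)\le\varepsilon_nd_n^2$ for some $y_n\to0$ with $d_n=d(y_n)>0$ and $\varepsilon_n\to+0$. We may assume $\|y_{n+1}\|\le\|y_n\|/4$. Subtract

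$$\sum_n2\varepsilon_nd_n^2\,\chi\big(2(y-y_n)/d_n\big)$$

from every piece of $g$. Values and gradients on $S$ are unchanged. We obtain a companion that is negative at every $y_n$, so (c) fails.

**3.4.4. (b) $\Rightarrow$ (d).** The function $f$ is its own companion, so (P1) follows from (3.1).

If (P2) fails, there are relative boundary points $u\ne0$ of $\Gamma$, arbitrarily near $0$, with $I(u)\subset F$. For a unit normal $h\in E$ to $\Gamma$ at $u$, we have $f(u+th)=o(t^2)$ and $d(u+th)=t$ for small $t>0$. This contradicts (b).

Finally, suppose that (P3) fails for a sequence $u_n\in\Gamma$ of type $(v,J)$ and a pair $h,\lambda$. Put $s_n=\|u_n\|$. We may assume $s_{n+1}\le s_n/4$, and we discard finitely many $n$ when necessary. We construct a companion that violates (QGC) at $0$.

*Step 1: a direction.* Take $\mu$ as in (3.7), and put $H=\{i\in F:a_ih=0\}$. Multiply $\sum\lambda_ia_i=0$ and the equation in (3.7) by $h$. All terms are nonpositive, so $\lambda$ and $\mu$ are supported in $H$. Consider the linear program

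$$\text{minimize }Q_\lambda(v,k)\quad\text{subject to}\quad a_ik+Q_i(v,h)\le0\quad(i\in H).$$

It is feasible by Farkas' lemma, since $h\in C_J(x;v)$. Its dual is feasible by (3.7). Let $k$ be a solution, and replace $\mu$ by a dual solution. Then (3.7) still holds, and the constraints are tight on the support of $\mu$. They are also tight on the support of $\lambda$, because their $\lambda$-average is $Q_\lambda(v,h)=-\sum\mu_ia_ih=0$.

Let $P$ be the union of these two supports, and put

$$\lambda_n=\frac{\lambda+s_n\mu}{1+s_n\sum\mu_i},\qquad h_n=h+s_nk+\sqrt{s_n}\,z_0,\qquad q_i(y)=a_iy+\tfrac12Q_i(y,y).$$

For $i\in F$ the polynomial $q_i$ vanishes on $E$, and both $\nabla f_i(u_n)h_n$ and $\nabla q_i(u_n)h_n$ have the expansion

$$a_ih+s_n\big(a_ik+Q_i(v,h)\big)+o(s_n).$$

For $i\in J\setminus F$ we have $\nabla f_i(u_n)h_n\le\sqrt{s_n}\,a_iz_0+O(s_n)$. So there are $\rho_n\to+0$ such that

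$$\nabla f_i(u_n)h_n<\rho_n^2s_n\quad(i\in F),\qquad \nabla f_i(u_n)h_n<0\quad(i\in J\setminus F). \tag{3.10}$$

Moreover, by tightness and (3.7),

$$\nabla q_i(u_n)h_n=o(s_n)\quad(i\in P),\qquad \sum_i\lambda_{n,i}\nabla q_i(u_n)=o(s_n). \tag{3.11}$$

*Step 2: lowering the given pieces.* Since $h\notin E$, there are bounded $\ell_n\in E^\perp$ with $\ell_nh_n=1$. Choose $0<\sigma<1/2$ so that the balls $B(u_n,\sigma s_n)$ meet no other component. This is possible because $v$ is tangent to $\Gamma$ only. We may assume $\rho_n<\sigma/2$. Put $g_i=f_i$ for $i\notin F$, and

$$g_i(y)=f_i(y)-\sum_n\rho_n^2s_n\,\chi\Big(\frac{y-u_n}{\rho_ns_n}\Big)\,\ell_ny\qquad(i\in F).$$

The $n$th term has Hessian $O(\rho_n)$, since $\ell_ny=\ell_n(y-u_n)$. So the gluing rule applies. Values on $S$ are unchanged. Gradients on $S$ are unchanged outside the sets $\Gamma_n=\Gamma\cap B(u_n,\rho_ns_n)$.

By (3.10), $\nabla g_i(u_n)h_n<0$ for all $i\in J$. Hence we can choose $0<\tau_n\le s_n^2$ such that all $g_i$ are negative at $y_n=u_n+\tau_nh_n$. Since $h\notin E$, $d(y_n)$ is of exact order $\tau_n$.

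*Step 3: restoring stationarity on $\Gamma_n$.* Since $-Q_\lambda h\in N_J$, there are $\nu_i\ge0$ with $Q_\lambda h+\sum_J\nu_ia_i\in E^\perp$. The vector $\xi_n=\sum_J\nu_i\nabla f_i(u_n)$ is normal to $\Gamma$ at $u_n$, because each $f_i$ with $i\in J$ has a local maximum on $\Gamma$ there.

Let $e_n$ be the orthogonal projection of $-Q_{\lambda_n}h_n-\xi_n$ onto $E$, and let $\omega_n=\max\{0,Q_{\lambda_n}(h,h)\}$. Then $e_n\to0$. Also $\omega_n\to0$, since $Q_\lambda(h,h)\le0$. For $i\in P$ put

$$c_{n,i}=-\nabla q_i(u_n)h_n+\tfrac12\tau_n\big(\omega_n-Q_i(h,h)\big),$$

$$p_{n,i}(y)=q_i(y)+\big[c_{n,i}+e_n(y-u_n)\big]\,\ell_ny.$$

By (3.11), $c_{n,i}=o(s_n)$. The polynomials $p_{n,i}$ vanish on $E$, and

$$p_{n,i}(y_n)=\tau_n^2\Big[\tfrac12\big(Q_i(h_n,h_n)-Q_i(h,h)+\omega_n\big)+e_nh_n\Big]=o(\tau_n^2). \tag{3.12}$$

For $t\in\Gamma_n$ let $G_n(t)=\sum_i\lambda_{n,i}\nabla p_{n,i}(t)\in E^\perp$. By (3.11), $G_n(t)=o(s_n)$ uniformly in $t$. The choice of $c_{n,i}$ and $e_n$ gives

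$$G_n(t)h_n=\tfrac12\tau_n\big(\omega_n-Q_{\lambda_n}(h,h)\big)-\xi_n(t-u_n)\ge0.$$

Let $b_{n,1},\dots,b_{n,N}$ be the vectors $0$, $-\ell_n$, and the elements of an orthonormal basis of $(E+\mathbb Rh_n)^\perp$ taken with both signs. Their number does not depend on $n$, and $b_{n,j}h_n\le0$. Their convex hull contains every $b\in E^\perp$ with $bh_n\le0$ and $\|b\|\le c$, for some $c>0$ independent of $n$. So there are positive $R_n=o(s_n)$ such that, for each $t\in\Gamma_n$,

$$G_n(t)+R_n\sum_j\theta_jb_{n,j}=0\quad\text{for some }\theta_j\ge0\text{ with }\sum\theta_j=1. \tag{3.13}$$

For $i\in P$ and $1\le j\le N$, define additional pieces

$$g_{i,j}(y)=f_i(y)+\sum_n\chi\Big(\frac{y-u_n}{\sigma s_n}\Big)\big[p_{n,i}(y)+R_nb_{n,j}y-f_i(y)\big].$$

On $B(u_n,\sigma s_n)$ the bracket is $o(s_n^2)$, its gradient is $o(s_n)$ and its Hessian is $o(1)$. By the gluing rule, $g_{i,j}$ is $C^2$ and has the same gradient and Hessian at $0$ as $f_i$. It coincides with $f_i$ on $S$.

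Let $g$ be the maximum of all the $g_i$ and $g_{i,j}$. By (3.13), the weights $\lambda_{n,i}\theta_j$ on the $g_{i,j}$ form a multiplier at $t\in\Gamma_n$. At the other points of $S$, the multipliers of $f$ serve for the $g_i$. So $g$ is a companion of $f$.

By Step 2, (3.12) and $b_{n,j}y_n\le0$, we have $g(y_n)\le o(d^2(y_n))$. This contradicts (b) and completes the proof. □

## 4 Problems with constraints

Consider the program with $C^2$ data

$$(P)\qquad\text{minimize }f_0(x)\quad\text{subject to}\quad f_i(x)\le0\ \ (1\le i\le k),\qquad f_i(x)=0\ \ (k<i\le m).$$

Let $S$ be a nonempty compact set of Karush–Kuhn–Tucker points on which $f_0=c$. As in [3], put

$$f=\max\{f_0-c,\ f_1,\dots,f_k,\ \pm f_{k+1},\dots,\pm f_m\}.$$

Then $C(x)$ is the usual critical cone of $(P)$. Condition (QGC) for $f$ implies

$$f_0(y)\ge c+\beta d^2(y)\quad\text{for some }\beta>0\text{ and all feasible }y\text{ near }S. \tag{4.1}$$

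The converse holds if the Mangasarian–Fromovitz qualification holds on $S$ [3, Proposition 6].

Theorem 2 therefore gives (4.1) without any qualification. The optimality statement of Theorem 3 does not transfer directly to equality constraints, since companions perturb $f_i$ and $-f_i$ independently. Theorem 1 takes the following form.

**Corollary 1** *Assume that the gradients of the active constraints are linearly independent at each $x\in S$, and that the inequality constraints satisfy (LR). Let $\mu(x)$ be the Lagrange multiplier and $H(x)=\nabla^2f_0(x)+\sum\mu_i(x)\nabla^2f_i(x)$. Then (4.1) holds if and only if there is $\alpha>0$ such that*

$$H(x)(h,h)\ge\alpha\,\mathrm{dist}^2(T_S(x),h)\quad\text{for all }x\in S,\ h\in C(x)\setminus T_S(x). \tag{4.2}$$

**Proof** The multiplier $\mu(x)$ is continuous on $S$. The set $\Omega(x)$ is the convex hull of the following vectors:

- the normalization of $(1,\mu(x))$, with the equality multipliers split into positive and negative parts;
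- for each $i>k$, the vector with weight $1/2$ on both $f_i$ and $-f_i$.

This gives (R1). For $u\in S$ near $x$, every constraint with $\mu_i(x)\ne0$ is active at $u$. So both ranks in (R2) equal the number of constraints active at $u$.

Finally, $\varphi_x(h)$ equals $H(x)(h,h)/(1+\sum|\mu_i(x)|)$, or the positive part of this number if $k<m$. Since $\mu$ is bounded on $S$, (4.2) is equivalent to (NC). Apply Theorem 1(b) and the equivalence of (QGC) with (4.1). □
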